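# Economic Lot-Sizing Problem with Bounded Inventory Position, Lost-Sales and Lead Time

Claude

*Autonomous unpublished manuscript*

We study deterministic single-item lot-sizing with lost-sales over $T$ periods, when an order takes $L$ periods to arrive and storage space is committed to it as soon as it is placed. Production costs are concave, and holding and lost-sales costs are linear. The lead time can be eliminated if either the storage bound or lost-sales is absent. With both present, we show that the problem is polynomially solvable for $L=1$ and NP-hard for every $L\ge2$. For $L=1$ we give an $O(T^5\log T)$ algorithm, assuming that production costs and their right derivatives are evaluated in constant time. The bound improves to $O(T^4\log T)$ for fixed-charge costs and to $O(T^2\log T)$ for nonincreasing selling prices. The hardness holds even if demand is the only parameter that varies over time, and it holds in the strong sense when $L$ is part of the input.

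Keywords: Economic lot-sizing; Lost-sales; Lead time; Algorithms; Computational complexity

## 1. Introduction

In the *economic lot-sizing problem with bounded inventory and lost-sales* (ELSP-BL), a firm with a warehouse of limited size decides when to replenish and which demands to serve. Hwang and Van den Heuvel (2009) solved it in $O(T^4)$ time. They also noticed that the moment at which the stock is measured matters. Bounding it before or after the sales of a period gives equivalent models if all demand is met, but not if sales may be lost.

Often the relevant moment is earlier than either of these. A warehouse may require space to be booked when an order is released, $L$ periods before it arrives. The bound then applies to the *inventory position*, that is, the stock on hand plus the stock on order. The same constraint arises if every item needs a kanban card or a returnable container that remains unavailable for $L$ periods after the period of sale. We call this problem ELSP-BL($L$), so that ELSP-BL(0) is the original one.

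Deterministic lot-sizing models usually omit a constant lead time, because orders can simply be shifted in time. This is valid when storage is unlimited. It is also valid with bounded storage if all demand is met, since the demand during the lead time can be subtracted from the capacity. We ask whether a lead time remains harmless when bounded storage and lost-sales occur together.

The answer changes between $L=1$ and $L=2$. For $L=1$ the decomposition used for the ELSP-BL already fails, because a partially supplied demand affects all orders in an arbitrarily long chain. Nevertheless, we find a polynomial number of stock levels that contain an optimal schedule. For every $L\ge2$ the problem is NP-hard, even with a constant capacity, a constant setup cost, a constant selling price and no other costs. Table 1 lists the results. They assume linear holding and lost-sales costs, and constant-time evaluation of production costs and their right derivatives.

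Table 1. Complexity of the ELSP-BL($L$)

| Production costs and prices | $L=0$ [a] | $L=1$ | Fixed $L\ge2$ | $L$ in the input |
|---|---|---|---|---|
| Concave, arbitrary prices | $O(T^4)$ | $O(T^5\log T)$ | NP-hard | strongly NP-hard |
| Fixed-charge, arbitrary prices | $O(T^4)$ | $O(T^4\log T)$ | NP-hard | strongly NP-hard |
| Concave, nonincreasing prices | $O(T^2)$ | $O(T^2\log T)$ | NP-hard | strongly NP-hard |
| Fixed-charge, only demand varies | $O(T)$ | $O(T^2\log T)$ | NP-hard | strongly NP-hard |

[a] Hwang and Van den Heuvel (2009)

Section 2 discusses related work, and Section 3 gives the model and its optimality properties. Sections 4 and 5 solve the case $L=1$ for general and for nonincreasing prices. Section 6 treats longer lead times, and Section 7 concludes.

## 2. Literature Review

**Lot-Sizing Problems with Bounded Inventory or Lost-Sales.** Love (1973) added inventory bounds to the model of Wagner and Whitin (1958), and Hwang and Van den Heuvel (2012) solved the bounded problem with concave costs in $O(T^2)$ time. Loparic et al. (2001) and Aksen et al. (2003) treated lost-sales without storage bounds. The work closest to ours is Hwang and Van den Heuvel (2009) and its journal version, Hwang et al. (2013). They split the horizon at periods in which the warehouse is empty or full, and rank the demands between such periods by relative profitability. To our knowledge, the complexity of the ELSP-BL($L$) has not been studied for any $L\ge1$.

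**Lot-Sizing Problems with Production Capacities.** These are polynomially solvable for a constant capacity (Florian and Klein 1971) and NP-hard for time-varying capacities (Florian et al. 1980). Our Property 3 is an analogue of the fractional-period property of Florian and Klein. Generating candidate states forward and backward from boundary states is an idea of Kırca (1990). Mehiri et al. (2026) bound the number of such states when the data have low additive dimension. Our data are arbitrary, so we discard states by cost comparisons, in the spirit of Nemhauser and Ullmann (1969). We also use matrix searching (Aggarwal et al. 1987), which Aggarwal and Park (1993) applied to lot-sizing.

**Inventory Problems with Lead Times.** Under stochastic demand, lead times are much more troublesome with lost-sales than with backlogging, because the state must record all outstanding orders (Karlin and Scarf 1958; Zipkin 2008; Goldberg et al. 2016). Section 6 shows that a bound on the inventory position, together with setup costs, creates such a difficulty without any randomness. Bitran and Chang (1987) give a deterministic optimization model for kanban systems.

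## 3. Problem Formulation and Optimality

For each period $t\in\{1,\dots,T\}$ we use the following notation:

- $d_t$: demand, of which $z_t$ units are sold and $y_t=d_t-z_t$ are lost;
- $x_t$: production arriving at the beginning of $t$, ordered at the beginning of $t-L$ (the first $L$ orders precede the horizon and are also decisions);
- $I_t$: inventory on hand at the end of $t$;
- $u_t$: bound on the inventory position just after $x_t$ is ordered;
- $p_t(x)$: concave production cost with $p_t(0)=0$, called *fixed-charge* if it is affine for $x>0$;
- $b_t$ and $h_t$: unit selling price (lost-sales cost) and unit holding cost.

All data are finite and nonnegative. Variables with an index below 1 are zero. We write $v_{s,t}=v_s+\dots+v_t$, which is zero if $s>t$. Running times count arithmetic operations, comparisons, and evaluations of $p_t$ and of its right derivative at positive arguments. The ELSP-BL($L$) is

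$$\text{Min}\ \sum_{t=1}^T\big(p_t(x_t)+b_ty_t+h_tI_t\big)\tag{1}$$

subject to, for $t=1,\dots,T$,

$$I_{t-1}+x_t+y_t=d_t+I_t,\tag{2}$$

$$I_{t-L-1}+x_{t-L,t}\le u_t,\tag{3}$$

$$0\le y_t\le d_t,\quad x_t\ge0,\quad I_t\ge0,\quad I_0=I_T=0.\tag{4}$$

By (2), constraint (3) can be written as

$$x_{1,t}-z_{1,t-L-1}=I_{t-1}+x_t+z_{t-L,t-1}\le u_t.\tag{5}$$

If all demand is met, then $z_{t-L,t-1}$ is a constant and (5) is an ordinary storage bound. The following example shows what changes with lost-sales.

**Example 1.** Let $L=1$, $T=4$, $u_t=100$, $h_t=1$ and $p_t=0$. The demands are $(30,100,100,100)$ and the prices are $(5,4,3,2)$. By (5), two consecutive periods sell at most 100 units together. The revenue equals
$$2z_1+3(z_1+z_2)+(z_2+z_3)+2(z_3+z_4),$$
so the unique optimum is $x=z=(30,70,30,70)$. The warehouse is empty at the end of every period. Yet if $d_1$ becomes 31, the optimum becomes $(31,69,31,69)$. An empty warehouse therefore no longer separates the problem.

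From here through Section 5 we assume $L=1$. Let $\bar p_t(x)=p_t(x)+h_{t,T}x$ and $\bar b_t=b_t+h_{t,T}$. Up to a constant, (1) equals $\sum_t(\bar p_t(x_t)-\bar b_tz_t)$. We call $S_t=I_{t-1}+x_t$ the *level* of period $t$. Constraint (3) reads $S_t+x_{t+1}\le u_{t+1}$.

At the ends of the horizon we put $S_0=S_{T+1}=0$, $d_0=\bar b_0=0$, $u_{T+1}=d_T$ and $\bar p_{T+1}=0$. Since $z_t\le S_t\le u_{t+1}$, we may assume $d_t\le u_{t+1}$.

*Transition* $t$, for $0\le t\le T$, leads from $\sigma=S_t$ to $\sigma'=S_{t+1}$. When discussing one transition, we write $u,d,b,p$ for $u_{t+1},d_t,\bar b_t,\bar p_{t+1}$, and $x,z,I$ for $x_{t+1},z_t,I_t$. If $e$ denotes the unused space, the transition is described by

$$\sigma=z+I,\qquad \sigma'=I+x,\qquad x+z+I+e=u,\qquad x,z,I,e\ge0,\qquad z\le d.\tag{6}$$

Its cost is $p(x)-bz$. Different transitions interact only through the levels. System (6) has the following symmetry, which lets us reverse time.

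**Property 1.** Exchanging $I$ and $e$ turns a transition from $\sigma$ to $\sigma'$ into a transition from $u-\sigma'$ to $u-\sigma$ with the same cost.

We call a transition *rigid* if it has one of three types, each of which is preserved by this symmetry:

- a *refusal* has $x=z=0$, so $\sigma'=\sigma$;
- a *sale* has $x=0$ and $z=d$, so $\sigma'=\sigma-d$;
- a *refill* has $I=e=0$, so $z=\sigma\le d$ and $\sigma'=x=u-\sigma$.

The *critical levels* of period $t$ are the members of
$$A_t=\{0,\ d_t,\ u_{t+1},\ u_t-d_{t-1},\ u_t\}\quad(1\le t\le T),\qquad A_0=A_{T+1}=\{0\}.$$
Period $t$ is *critical* in a schedule if $S_t\in A_t$. Thus a noncritical level $\sigma$ at the start of a transition avoids $\{0,d,u\}$, and a noncritical level $\sigma'$ at its end avoids $\{0,u-d,u\}$. Property 1 interchanges these two conditions.

**Property 2.** Consider a feasible transition.

(a) If it is not rigid and $\sigma'\notin\{0,u-d,u\}$, then $\sigma'$ can be varied in both directions with $\sigma$ fixed.

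(b) If it is rigid and $\sigma\notin\{0,d,u\}$, then $\sigma$ can be varied in both directions with the type fixed.

In both cases the variables move along a line.

*Proof.* (a) If $x,e>0$, trade $x$ against $e$. If $0<z<d$ and $I>0$, trade $z$ against $I$. Otherwise $x=0$ or $e=0$, and also $z=0$, $z=d$ or $I=0$. With $x=0$, these three cases give a refusal, a sale and $\sigma'=0$. With $e=0$, they give $\sigma'=u$, $\sigma'=u-d$ and a refill. All six are excluded.

(b) The three types are feasible for $\sigma$ in $[0,u]$, $[d,u]$ and $[0,d]$, respectively, and $\sigma$ lies in the interior of its range. □

**Property 3.** In an extreme solution, at most one transition between two consecutive critical periods is not rigid.

*Proof.* Otherwise take two non-rigid transitions $i<j$ there, with only rigid ones between them. The levels $S_{i+1},\dots,S_j$ are noncritical. Vary $S_{i+1}$ by Property 2(a) and pass the change on to $S_j$ by Property 2(b). Absorb it in transition $j$ by Properties 1 and 2(a). This change is feasible with both signs, so the solution is not extreme. □

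To avoid ties we use a standard perturbation, replacing $\bar b_t$ by $\bar b_t+\eta^t$ for $t\ge1$, where $\eta>0$ is sufficiently small. By concavity, the perturbed problem has an optimal extreme solution. We fix one and call it the *reference schedule*. As there are finitely many extreme solutions, it is also optimal for the original problem. Appendix B shows how to compute without a numerical value of $\eta$.

## 4. Lot-Sizing with a Lead Time of One Period: General Case

By Property 3, every level of the reference schedule is reached from a critical level by rigid transitions, either forward or backward in time. There can be exponentially many such levels. Moreover, a refill reverses the order of the levels, so the fixed profitability ranking used for $L=0$ is not available. We discard paths by local tests and then prove that few survive. Subsections 4.1 and 4.2 use the perturbed prices.

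### 4.1 Computation of Candidate Levels

Fix a period and one of its critical levels. A *label* is a path of rigid transitions starting there. It records its final level $\sigma$, its cost $f$ and an open interval $(\alpha,\beta)$. As Appendix A makes precise, $\alpha$ is a marginal saving available from lowering the final level, and $\beta$ is a marginal cost of raising it. The first list consists of the empty path, with cost 0 and interval $(-\infty,\infty)$.

In a transition with $d>0$, each label has two *children*, given in Table 2. Here $p'$ denotes the right derivative.

Table 2. Children of a label

| Type | Level | Cost | Interval |
|---|---|---|---|
| Refusal | $\sigma$ | $f$ | $(\max\{\alpha,b\},\ \beta)$ |
| Sale, if $\sigma\ge d$ | $\sigma-d$ | $f-bd$ | $(\alpha,\ \min\{\beta,b\})$ |
| Refill, if $\sigma<d$ | $u-\sigma$ | $f-b\sigma+p(u-\sigma)$ | $(w-\beta,\ w-\alpha)$, where $w=b+p'(u-\sigma)$ |

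The *net cost* of a label or a child is its cost minus $b$ times its level, where $b$ is the price of the current transition. The next list is obtained as follows.

Step 1. Remove the labels with a level outside $[0,u]$. If $d=0$, pass the remaining labels on unchanged and skip Steps 2–4. Otherwise form their children.

Step 2. For each label, with level $\sigma$, delete its refusal child if some label with a level in $(\sigma,\sigma+d]$ has a smaller net cost than this label. Delete its other child if some label with a level in $[\sigma-d,\sigma)$ has a smaller net cost than this label.

Step 3. Delete every child whose level is critical or whose interval is empty.

Step 4. Consider all pairs of a refill child and a refusal child left after Step 3 in which the level of the refill child is at most that of the refusal child. In each pair, delete the child with the larger net cost.

No ties occur. In transition $t$, the price $b$ contains $\eta^t$, whereas the costs and intervals of the labels do not. Hence labels with different levels have different net costs, and no interval gets equal endpoints. In Step 4, the coefficient of $\eta^t$ in the net cost is $-u$ for the refill child. For the refusal child it is minus its level, which differs from $u$ by Step 3.

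We run this procedure forward up to period $T$ from every critical level of every period. We also run it backward down to period 1, using Property 1. In a backward run, transition $t$ starts at $u_{t+1}-S_{t+1}$ and ends at $u_{t+1}-S_t$. Before the next transition, all levels are therefore translated by $u_t-u_{t+1}$, which leaves their order, costs and intervals unchanged. Step 3 refers to the value of $S_t$ that a child represents.

Let $C_t$ consist of $A_t$ and all values of $S_t$ represented in the lists of these $O(T)$ runs.

**Lemma 1.** The reference schedule satisfies $S_t\in C_t$ for every $t$.

*Proof.* Appendix A.

### 4.2 Number of Candidate Levels

The tests force each transition to act on the list in a simple way. It removes a bottom part of the list, reverses it and places it on top.

**Property 4.** The levels in each list are distinct. When labels are ordered by level, the surviving children in a transition with $d>0$ satisfy the following.

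(a) No parent of a refill child is above a parent of a refusal or sale child.

(b) Refusal and sale children with different parents are ordered as their parents.

(c) Refill children are ordered oppositely to their parents and lie above all other children.

*Proof.* Assume inductively that the parents have distinct levels. Take two of them with $\sigma_1<\sigma_2\le\sigma_1+d$. Their net costs differ, so Step 2 deletes either the refusal child of $\sigma_1$ or the non-refusal child of $\sigma_2$.

For (a), a refill parent has a level below $d$ and hence lies below every sale parent. It cannot lie above a refusal parent, by the observation just made. For (b), the order of the children of $\sigma_1<\sigma_2$ could fail only for a refusal from $\sigma_1$ and a sale from $\sigma_2$ with $\sigma_2-d\le\sigma_1$. The same observation excludes this.

For (c), the map $\sigma\mapsto u-\sigma$ reverses the order. Refill children have levels above $u-d$, and sale children have levels at most $u-d$. Step 4 puts refill children above refusal children. Finally, (b), (c) and $d>0$ imply that the children have distinct levels. □

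We say that two labels of a list belong to the same *class* if their paths have refills in the same transitions. Property 4 implies that at most one class splits in each transition. Concavity then limits the growth within a class.

**Lemma 2.** After $n$ transitions, a list has at most $n+1$ classes. Each class has at most $1+n(n+1)/2$ labels, and at most $n+1$ labels under fixed-charge costs.

*Proof.* Appendix A.

It follows that $|C_t|=O(T^4)$, and $|C_t|=O(T^3)$ under fixed-charge costs.

### 4.3 Computation of an Optimal Schedule

We now return to the unperturbed prices. For $\sigma\in C_t$, let $F_t(\sigma)$ be the minimum cost of transitions $0,\dots,t-1$ that end at $\sigma$ and use only candidate levels. Thus $F_0(0)=0$. By Lemma 1, a schedule attaining $F_{T+1}(0)$ is optimal.

For fixed $\sigma$ and $\sigma'$, system (6) gives $I=\sigma-z$, $x=\sigma'-\sigma+z$ and $e=u-\sigma'-z$. The cost is concave in $z$, so it is minimized where $x=0$, $I=0$, $e=0$ or $z\in\{0,d\}$. Hence, for $\sigma'\in C_{t+1}\cap[0,u]$,

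$$F_{t+1}(\sigma')=\min_{\sigma\in C_t\cap[0,u]}\begin{cases}
F_t(\sigma)-b(\sigma-\sigma'): & \sigma'\le\sigma\le\sigma'+d,\\
F_t(\sigma)+p(\sigma')-b\sigma: & \sigma\le\min\{d,u-\sigma'\},\\
F_t(\sigma)+p(u-\sigma)-b(u-\sigma'): & u-\sigma'\le\min\{d,\sigma\},\\
F_t(\sigma)+p(\sigma'-\sigma+z)-bz: & z\in\{0,d\},\ z\le\sigma\le\sigma'+z\le u.
\end{cases}\tag{7}$$

Unreachable states have the value $\infty$.

Appendix B shows that a list of $N$ labels is updated in $O(N\log N)$ time. It also evaluates (7) for all $\sigma'$ in $O(N\log N)$ time, where now $N=|C_t|+|C_{t+1}|$. There are $O(T^2)$ list updates and $T+1$ applications of (7). Lemma 2 therefore gives our first main result.

**Theorem 1.** With concave production costs, linear holding and lost-sales costs, and constant-time evaluation of $p_t$ and its right derivative, the ELSP-BL(1) is solvable in $O(T^5\log T)$ time. Under fixed-charge costs it is solvable in $O(T^4\log T)$ time.

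## 5. Lot-Sizing with a Lead Time of One Period: Nonincreasing Selling Prices

Suppose that $b_1\ge\dots\ge b_T$. Property 5 of Hwang and Van den Heuvel (2009), that stock is not withheld from a customer, then carries over.

**Property 5.** Under nonincreasing selling prices, the reference schedule has $z_t=d_t$ whenever $I_t>0$.

*Proof.* Suppose that $I_t>0$ and $z_t<d_t$. Since $I_T=0$, there is a first period $j>t$ with $z_j>0$. The inventories $I_t,\dots,I_{j-1}$ are positive, so a small amount of sales can be moved from $j$ to $t$. This only relaxes (5). The perturbed prices $\bar b_t+\eta^t$ are strictly decreasing, so the cost falls, a contradiction. □

A refusal with $d>0$ therefore has level zero at both ends, and zero is critical. So in each forward or backward run it suffices to follow one path. This path makes a sale if $\sigma\ge d$ and a refill otherwise, and it stops if $\sigma\notin[0,u]$. By Property 3, these paths and the sets $A_t$ contain all levels of the reference schedule. We obtain $O(T)$ candidates per period and apply (7).

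**Theorem 2.** With concave production costs evaluated in constant time, linear holding and lost-sales costs, and nonincreasing selling prices, the ELSP-BL(1) is solvable in $O(T^2\log T)$ time.

## 6. Lot-Sizing with a Lead Time of Two or More Periods

We call an instance *stationary* if $u_t=u$, $b_t=1$, $h_t=0$ and $p_t(x)=K$ for all $t$ and all $x>0$. Only the demands vary. The *profit* of a schedule is its total sales minus $K$ times its number of production periods. Objective (1) equals total demand minus profit.

### 6.1 Construction of Stationary Instances

In the *$k$-way partition problem*, we are given $k\ge2$ and positive integers $a_1,\dots,a_m$ with sum $A=kB$, where $B$ is an integer. The question is whether these items can be divided into $k$ bins of total size $B$ each.

Choose an integer $q\ge2$ and put
$$r=2k-2,\qquad L=q(r-1),\qquad N=(m+1)r^2,\qquad K=2NA+1,\qquad Q=NK,\qquad u=rQ.$$
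The horizon consists of $N$ *days* of $q$ periods each. The first period of a day is its *morning* and the last is its *evening*. All other periods have zero demand.

Item $i$ is assigned the days
$$n(i,j)=ir^2+j(r-1),\qquad j=0,\dots,r.$$
These days are all distinct and lie in $[r^2,N-r]$. For $j=1,\dots,r$, *link* $j$ of item $i$ starts on day $n(i,j-1)$ and ends on day $n(i,j)$. Each day on which a link of item $i$ starts has morning demand $a_i$. All other mornings have zero demand.

Define the targets $B_{2l}=lB$ and $B_{2l-1}=A-lB$ for $l=1,\dots,k-1$. Let $\tau_n=B_j$, where $j\in\{1,\dots,r\}$ and $j\equiv-n\pmod r$. Note that $n(i,j)\equiv-j\pmod r$. The evening demand of day $n$ is
$$\begin{cases}Q,& n\le r,\\ Q+A,& r<n\le N-r+1,\\ Q+\tau_n-\tau_{n-1},& n>N-r+1.\end{cases}$$

These parameters force a good schedule to produce once a day after day $r$. Suppose that production arrives in the morning on the first day of a link, and later than the morning on its last day. Then $a_i$ units can be sold in time to free space for the second order. Two consecutive links cannot both obtain this gain, and the pattern of gains encodes a bin for the item.

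**Lemma 3.** The partition exists if and only if some schedule has a profit of at least
$$\Pi=NQ+\tau_N-(N-r+1)K.$$

*Proof.* Appendix A.

### 6.2 Dependence on the Lead Time

For integer demands and capacities, let $U=\max_tu_t$.

**Theorem 3.** For stationary instances with integer data, the following hold.

(a) The ELSP-BL($L$) is NP-hard for every fixed $L\ge2$.

(b) It is strongly NP-hard when $L$ is part of the input.

(c) Unless the Exponential Time Hypothesis (ETH) fails, it cannot be solved in time $(TU)^{o(L)}$.

*Proof.* For (a), take $k=2$ and $q=L$. The 2-way partition problem is NP-hard (Garey and Johnson 1979).

For (b), take $q=2$, so that $L=4k-6$. The horizon and all numbers in the instance are polynomial in $m$, $k$ and $B$. With $k$ in the input, $k$-way partition contains the strongly NP-hard 3-Partition problem (Garey and Johnson 1979).

For (c), Bringmann et al. (2026, Theorems 1.1 and 8.1) show that under ETH, $k$-way partition of $m$ distinct integers cannot be solved in time $2^{o(m)}B^{o(k)}$. We may assume $k\le m\le B$, since otherwise the answer is no. With $q=2$, both $T$ and $U$ are then polynomial in $B$, so $(TU)^{o(L)}=B^{o(k)}$. □

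Part (c) gives the right order of the exponent. In the variables $x_{1,t}$ and $z_{1,t}$, every constraint of the ELSP-BL($L$) bounds one variable or the difference of two. Extreme solutions are therefore integral when demands and capacities are. By (5), a dynamic program can use the state $(I_t,z_{t-L+1},\dots,z_t)$. It has at most $(U+1)^{L+1}$ states per period and $(U+1)^2$ decisions per state. This solves the problem with general concave production costs in $O(TL(U+1)^{L+3})$ time, which is pseudo-polynomial for fixed $L$.

## 7. Conclusion

When storage is committed at the time of ordering and sales may be lost, the lead time determines the complexity of lot-sizing. With concave production costs and linear holding and lost-sales costs, a lead time of one period is polynomially solvable, because the undominated schedules keep a simple order from one period to the next. From two periods on, the timing of the orders can encode a partition problem even if only demand varies.

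We do not know whether the bounds of Lemma 2 are tight, and sharing labels between the runs may give faster algorithms for $L=1$. It also remains to determine how well the problem can be approximated when $L$ is part of the input.

## Appendix A. Proofs

**Proof of Lemma 1.** The claim is clear if period $t$ is critical. Otherwise, by Property 3, the transitions joining $t$ to the previous critical period or to the next one are all rigid. By Property 1 it suffices to treat the previous one, say $s$.

We show by induction that every initial part of the reference path from $s$ to $t$ is a label in the run started at $S_s$. Suppose that one part is a label, with level $\sigma$, and consider the next transition. The label survives Step 1 because the schedule is feasible. The transition ends at a noncritical level, so it is not a refill from $\sigma=d$. If $d=0$, it therefore leaves the label unchanged. If $d>0$, it gives a child in Table 2.

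We show that if this child were deleted, there would be a cheaper feasible path with the same first and last levels. Substituting that path would improve the reference schedule, a contradiction.

*Deletion in Step 2.* Let $\rho$ be the level of the label with the smaller net cost. Let $x,z,I$ be the values in the transition of the deleted child. Continue from $\rho$ with the same $x$ and $I$, and with sales $z+\rho-\sigma$.

For a refusal child, these sales are $\rho-\sigma\in(0,d]$, and the unused space is $u-\rho\ge0$. For the other child we have $z=\min\{\sigma,d\}$. The new sales are then $\min\{\rho,d+\rho-\sigma\}\in[0,d]$, and the unused space increases. In both cases the new path is feasible and ends at the same level. The cost changes by the difference of the two net costs, which is negative.

*Deletion in Step 4.* Let the refill child have level $\rho_1$ and the refusal child level $\rho_2$, so that $u-d<\rho_1\le\rho_2\le u$. Trading $z$ against $I$ in the last transition does not change the net cost of a child. In the refusal we can raise $z$ from 0 to $\rho_2-\rho_1\le\min\{d,\rho_2\}$, and so end at $\rho_1$. In the refill we can lower $z$ from $u-\rho_1$ to $u-\rho_2\ge0$, and so end at $\rho_2$. Thus the child with the smaller net cost gives a cheaper path to the level of the other.

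*Deletion in Step 3.* The level is noncritical, so the interval would be empty. As there are no ties, $\alpha>\beta$.

A *direction* is a linear change of the variables of the path that fixes $S_s$ and is feasible for all small positive step lengths. We use only directions that change $x$ in refills alone, where $x>0$. The *rate* of a direction is the sum of $p'(x)\Delta x$ over the refills, minus the sum of $b\Delta z$ over all transitions. By concavity, a step of length $\delta$ changes the cost by at most $\delta$ times the rate.

We claim that each initial part of the reference path has the following directions:

- if $\alpha$ is finite, one that changes the final level by $-1$ and has rate $-\alpha$;
- if $\beta$ is finite, one that changes the final level by $+1$ and has rate $\beta$.

We use induction along the path. If a refusal sets $\alpha=b$, take $\Delta z=1$ and $\Delta I=-1$ in that transition. This is feasible because $d>0$ and the final level is nonzero. If a sale sets $\beta=b$, take $\Delta z=-1$ and $\Delta I=1$.

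Every other finite endpoint is inherited from a nonempty parent path. The final level of that path is noncritical, so its direction extends through the next transition by Property 2(b). A refusal or a sale preserves both the change of level and the rate. In a refill, a change $\Delta$ of the starting level gives $\Delta z=\Delta$ and $\Delta x=-\Delta$. The final level then changes by $-\Delta$, and the rate changes by $-w\Delta$. This agrees with Table 2 and proves the claim.

The feasible paths form a convex set, so the sum of the two directions is again a direction. It fixes the final level and has rate $\beta-\alpha<0$. It therefore gives a cheaper path. □

**Proof of Lemma 2.** Removing labels, translating levels and passing a transition with $d=0$ preserve all the statements below. We therefore consider transitions with $d>0$.

*Number of classes.* The surviving children of a class form at most two classes, namely the refill children and the others. By Property 4(b), (c) and induction, each class occupies consecutive positions when the list is ordered by level.

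Suppose that two classes both had children of both kinds. A refill parent in the upper class would then lie above a refusal or sale parent in the lower class, contrary to Property 4(a). So each transition adds at most one class.

*Size of a class.* A *chain* is a sequence of labels of one class, with levels $\sigma_1<\dots<\sigma_\ell$, for which there are numbers $\lambda_1\le\dots\le\lambda_\ell$ with $\lambda_i$ in the interval of the $i$th label. We claim that after $n$ transitions every chain has at most $n+1$ labels. This holds for $n=0$. Consider a chain of children.

Suppose first that they are refill children. Their parents have the decreasing levels $u-\sigma_i$. The interval of the $i$th parent contains $b+p'(\sigma_i)-\lambda_i$. These numbers are nonincreasing in $i$, because $p$ is concave. So the parents, taken in reverse order, form a chain of the same length.

Suppose next that they are refusal and sale children. By Property 4(b) the levels of their parents are nondecreasing, and $\lambda_i$ lies in the interval of the $i$th parent. A parent is repeated only if its sale child is immediately followed by its refusal child. This requires $\lambda_i<b<\lambda_{i+1}$, which holds for at most one $i$. So the parents form a chain that is at most one label shorter. The claim follows.

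If a label keeps both a refusal child and a sale child, then its interval contains $b$. All such labels of a class form a chain, with every $\lambda_i$ equal to $b$. In the $(n+1)$st transition, a class of refusal and sale children therefore has at most $n+1$ more labels than its parent class. A class of refill children is no larger than its parent class. Summing gives the bound $1+n(n+1)/2$.

Under fixed-charge costs, $w$ is the same for all refill children in a transition. By Table 2 and induction, the intervals within a class are then pairwise disjoint. At most one of them contains $b$, so a class grows by at most one label per transition. □

**Proof of Lemma 3.** Let $X_n$ and $Z_n$ be the cumulative production and sales through day $n$, and let $v_n$ be the morning sales of day $n$. These quantities are zero for $n\le0$.

Since $L=q(r-1)$, constraint (5) bounds the cumulative production in the morning of day $n$ by $u+Z_{n-r}$. In the other periods of that day the bound is $u+Z_{n-r}+v_{n-r+1}$. Hence

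$$X_n\le u+Z_{n-r}+v_{n-r+1},\tag{8}$$

$$X_n\le u+Z_{n-r}\quad\text{if day }n\text{ has no production after its morning.}\tag{9}$$

Suppose that each day $n>r$ is marked *early* or *late*. We call a link *active* if it starts on an early day and ends on a late day. Consecutive links of an item cannot both be active.

Let $\gamma_n=a_i$ if an active link of item $i$ ends on day $n$, and $\gamma_n=0$ otherwise. Put $c_n=\gamma_n+\gamma_{n-r}+\gamma_{n-2r}+\cdots$. Each item has one link ending in each residue class modulo $r$, so $0\le c_n\le A$. Also $c_n=0$ for $n<2r$. All links end by day $N-r$. So for $n>N-r$, the number $c_n$ is the total size of the items whose link $j\equiv-n\pmod r$ is active.

*From a partition to a schedule.* For an item in bin $g\in\{1,\dots,k\}$ and each $l=1,\dots,k-1$, select link $2l-1$ if $l<g$ and link $2l$ if $l\ge g$. No two selected links are consecutive. Mark their last days late and all other days early. The active links are then exactly the selected ones. Link $2l$ is active for the items in bins $1,\dots,l$, and link $2l-1$ for the remaining items. Hence $c_n=\tau_n$ for $n>N-r$.

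Produce $u$ units in period 1 and sell $Q$ units on each of the first $r$ evenings. On day $n>r$, produce $Q+c_n-c_{n-1}$ units, in the morning if the day is early and in the evening if it is late. On an early day, fulfill the morning demand. Sell all remaining units in the evening.

This is possible because each of these lots lies in $[Q-A,Q+A]$ and $Q\ge2A$. On the last $r-1$ days the lot equals the evening demand. We obtain $Z_n=nQ+c_n$ for all $n\ge0$, and $X_n=Z_n$ for $n\ge r$.

As the capacity is constant, it suffices to check (5) in production periods. It holds in period 1. For $n>r$ we have $X_n=u+Z_{n-r}+\gamma_n$. On an early day $\gamma_n=0$, and on a late day $\gamma_n=v_{n-r+1}$. So the schedule is feasible. It sells $NQ+\tau_N$ units with $N-r+1$ production periods, and its profit is $\Pi$.

*From a schedule to a partition.* Consider a schedule with a profit of at least $\Pi$. The morning demands sum to $rA$, and each evening demand is at most $Q+A$. So the total demand is less than $NQ+K$. Since $Q=NK$, we also have $\Pi\ge(N-1)Q+K$.

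There is a production during the first $r$ days. Otherwise the first evening demand is lost, and total sales are below $(N-1)Q+K$.

There is also a production on each day $n>r$. Otherwise (8) gives
$$Z_n\le X_{n-1}\le u+Z_{n-r-1}+v_{n-r}.$$
The $r+1$ evenings of days $n-r,\dots,n$ then sell at most $rQ$ units together. Total sales are at most
$$rQ+(N-r-1)(Q+A)+rA<(N-1)Q+K,$$
which is again too little.

With $N-r+2$ or more production periods, the profit would be less than $NQ+K-(N-r+2)K\le\Pi$. So there are exactly $N-r+1$ production periods, with exactly one on each day $n>r$, and total sales are at least $NQ+\tau_N$. Mark such a day early if its production is in the morning, and late otherwise. We claim that

$$X_n\le nQ+c_n\qquad(r\le n\le N).\tag{10}$$

For $n<2r$, this follows from (8), since $Z_{n-r}\le(n-r)Q$ and $v_{n-r+1}=0$. For $n\ge2r$, it suffices to prove $X_n\le u+X_{n-r}+\gamma_n$. Put $n'=n-r+1$, so that $n'>r$, and recall that $Z_{n-r}\le X_{n-r}$.

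Case 1. *Day $n$ is early, or day $n'$ has no morning demand*: the inequality follows from (9) or (8), respectively.

Case 2. *Day $n'$ is late*: nothing arrives in its morning, so $Z_{n-r}+v_{n'}\le X_{n-r}$, and (8) applies.

Case 3. *Neither case holds*: an active link leads from day $n'$ to day $n$. Then $v_{n'}\le\gamma_n$, and (8) applies.

This proves (10). For $n>N-r$, the demand after day $n$ is $(N-n)Q+\tau_N-\tau_n$. By (10), total sales are therefore at most $NQ+\tau_N+c_n-\tau_n$. Hence $c_n\ge\tau_n$ on each of the last $r$ days. In other words, for each $j$, the items whose link $j$ is active have a total size of at least $B_j$.

No item has both links $2l-1$ and $2l$ active, and $B_{2l-1}+B_{2l}=A$. So every item has exactly one of these two links active. Moreover, the set $P_l$ of items whose link $2l$ is active has total size exactly $lB$.

Let $l<k-1$. For an item in $P_l$, link $2l+1$ is not active, so link $2l+2$ is. Thus $P_1\subseteq\dots\subseteq P_{k-1}$. The sets $P_1,\ P_2\setminus P_1,\dots,P_{k-1}\setminus P_{k-2}$ and the complement of $P_{k-1}$ are $k$ bins of size $B$. □

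## Appendix B. Computations for Labels and Recursion (7)

**Updating a list.** Sort the $N$ labels by level. Each test in Step 2 asks for the minimum net cost in a range of the list, which a balanced binary tree supplies in $O(\log N)$ time. Step 4 is handled in the same way, using the sorted refill children and the sorted refusal children. An update thus takes $O(N\log N)$ operations and comparisons.

**The perturbation.** There are finitely many rigid paths, so only finitely many polynomials in $\eta$ can be compared. We take $\eta$ so small that each comparison is decided by the lowest power at which the coefficients differ.

The cost of a label is its unperturbed cost minus $\sum_iz_i\eta^i$, where the sum runs over its path. We store the unperturbed cost and the rank of this sum within the list, giving equal sums equal ranks. In transition $t$, the exponent $t$ is larger than all earlier exponents of a forward run, and smaller than all those of a backward run. Two net costs are therefore compared in constant time from their unperturbed values, the stored ranks (those of the parents, for children) and the coefficients of $\eta^t$. The ranks of the children are found by sorting on the rank of the parent and on $z_t$, in the corresponding order of priority.

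Interval endpoints are compared only with the current price, since a refill preserves nonemptiness. If the unperturbed values are equal in a backward run, the current price is the larger. In a forward run, the sign of the perturbation term of the endpoint decides. This sign is positive when the endpoint is created and is reversed by each refill. These comparisons also take constant time.

**Evaluating (7).** Discard the states with $F_t(\sigma)=\infty$, and let $N=|C_t|+|C_{t+1}|$. In each of the first three lines of (7), the expression is a function of $\sigma$ plus a function of $\sigma'$, and the admissible values of $\sigma$ form a range. These lines take $O(N\log N)$ time by range minima.

For the last line, fix $z\in\{0,d\}$ and keep the levels with $\sigma\ge z$ and $\sigma'\le u-z$. The remaining condition is $\sigma-z\le\sigma'$. Sort the numbers $\sigma-z$ and $\sigma'$ together, placing the former first on ties, and split the sorted list in half. The admissible pairs that cross the split are exactly those with $\sigma-z$ in the lower half and $\sigma'$ in the upper half.

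These pairs form a full matrix $M$ with entries $F_t(\sigma)+p(\sigma'-\sigma+z)-bz$. By concavity of $p$, it is inverse-Monge:
$$M_{i,j}+M_{i+1,j+1}\ge M_{i+1,j}+M_{i,j+1}.$$
All column minima of such a matrix can be found in time linear in its number of rows and columns (Aggarwal et al. 1987). Recursing on the two halves gives a total time of $O(N\log N)$. An optimal schedule is recovered by storing the minimizers in (7).
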